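\documentclass[final]{siamltex}
\usepackage{amssymb,amsmath}
\newtheorem{exam}[theorem]{\bf Example}
\def\C{{\mathbb C}}
\def\R{{\mathbb R}}
\def\F{{\mathbb F}}
\def\lam{\lambda}
\def\diag{\mathrm{diag}}
\def\ord{\mathrm{ord}\,}
\def\sgn{\mathrm{sgn}\,}

\title{Least dimension realizations for multivariable state-space systems of arbitrary order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a nonzero real or complex rational matrix $G(\lam)$ and an integer $m\ge1$. We determine the least size of a regular matrix polynomial $A(\lam)$ of degree at most $m$ such that $G(\lam)=CA(\lam)^{-1}B$ with constant $B$ and $C$. The answer is a closed formula in the zeros and minimal indices of $G(\lam)$, which may be singular, rectangular or improper. We also determine the least size of a symmetric or Hermitian realization when $G(\lam)$ has that structure. Complex symmetry costs nothing. Hermitian structure and real symmetry cost a factor smaller than two, which is sharp for even $m$, and the exact cost depends on the order in which the signs of the real zeros occur. Finally, if an arbitrary polynomial term $D(\lam)$ may be added to $CA(\lam)^{-1}B$, then finding the least size is NP-hard for $m=4$.
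\end{abstract}

\section{Introduction}
Consider a linear time invariant multivariable state-space system $\Sigma$ of order $m$,
\begin{equation}\label{sys}
A\Big(\frac{d}{dt}\Big)x(t)=Bu(t),\qquad y(t)=Cx(t)+D\Big(\frac{d}{dt}\Big)u(t).
\end{equation}
Here $A(\lam)=\sum_{j=0}^m\lam^jA_j$ is a regular $n\times n$ matrix polynomial, $D(\lam)$ is a matrix polynomial, and $B$, $C$ are constant. Its transfer function is $D(\lam)+CA(\lam)^{-1}B$. Bist and Behera \cite{BB24} extended the ansatz spaces of \cite{MMMM} to such systems and constructed symmetric and Hermitian linearizations of symmetric and Hermitian systems; see also \cite{BB26}. The part of their pencils that comes from $A(\lam)$ has size $mn$.

Both the number $n$ and the structure belong to the system one happens to start from. This raises two questions about the transfer function itself. How small can $n$ be? How much larger must it be if the system is required to have the symmetry of its transfer function? For a given $D(\lam)$ we subtract it from the transfer function and arrive at the following problem.

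Let $\F$ be $\R$ or $\C$ and let $G\in\F(\lam)^{p\times r}$ be nonzero. A {\em realization of order $m$ and dimension $n$} of $G$ is a representation
\begin{equation}\label{real}
G(\lam)=CA(\lam)^{-1}B,\qquad A\in\F[\lam]^{n\times n}\mbox{ regular},\quad \deg A\le m,
\end{equation}
with $B\in\F^{n\times r}$ and $C\in\F^{p\times n}$. The coefficient $A_m$ may be singular. The realization is {\em symmetric} if $A^T=A$ and $C=B^T$, and {\em Hermitian} if $A^*=A$ and $C=B^*$. We write $n_m(G)$ for the least dimension of a realization. If $G$ is symmetric or Hermitian, $n_m^\star(G)$ is the least dimension of a realization with the same structure.

For $m=1$ and strictly proper $G$, Kalman's theorem says that $n_1(G)$ is the McMillan degree \cite{Kal,Kai}, and symmetry can be imposed at no cost \cite{YT,Fuh}. For $m=2$, conversion to second order form has been studied in model reduction, see \cite{MS}. The closest result we know is due to Dorschky, Reis and Voigt \cite{DRV}. For a class of passive symmetric models they decide, from the sign characteristic of the zeros, whether a minimal first order system can be put in symmetric second order form with definite mass and stiffness. If it cannot, they add states, at worst doubling their number. Higher order realizations of interpolation data are constructed in \cite{SUBG}. In \cite{GPB} their least dimension is posed as a rank minimization problem and treated numerically by relaxation. There is also a large literature on matrix polynomials of given degree with prescribed spectral data, see \cite{GLR,DDV,LZ}. It prescribes the invariants of $A$, whereas (\ref{real}) prescribes the entries of $CA^{-1}B$ and leaves the uncontrollable and unobservable modes free. To our knowledge, no general formula for $n_m(G)$ or $n^\star_m(G)$ has been given for any $m\ge2$.

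We give such formulas for all $m$ and all $G$. Theorem~\ref{main1} states that
$$n_m(G)=b+\max\{g,\lceil\zeta/m\rceil\}.$$
Here $b$ is the normal rank plus the number of nonzero minimal indices, and $g$ is the largest geometric multiplicity of a zero. The number $\zeta$ counts the zeros together with the amounts by which the minimal indices exceed $m$. Zeros at infinity are those of $\lam^mG(\lam)$. The same formula holds for complex symmetric realizations.

For Hermitian and real symmetric realizations there are further obstructions, indexed by real scalar polynomials of degree at most $m-2$. Theorem~\ref{main2} shows that they are the only ones. For example, $\sum_{j=1}^{\delta}(\lam-j)^{-1}$ has a second order realization of dimension $\lceil(\delta+1)/2\rceil$, but every Hermitian one has dimension at least $\delta$. Unless P${}={}$NP, no efficiently computable formula covers the problem in which $D(\lam)$ is also free, since that problem is NP-hard for $m=4$ (Theorem~\ref{hard}).

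Section~2 collects the local theory that we need. Section~3 derives lower bounds, and section~4 constructs realizations that attain them. Section~5 treats Hermitian and real symmetric realizations, and section~6 treats a free polynomial term.

{\bf Notation.} We put $H^*(\lam)=\overline{H(\bar\lam)}^{\,T}$. A matrix is {\em structured} if it is complex symmetric, real symmetric or Hermitian, and $\star$ then denotes $T$ or $*$ accordingly. In the last two cases it is called {\em self-adjoint}. We write $a_+=\max\{a,0\}$, $\widehat\C=\C\cup\{\infty\}$ and $\widehat\R=\R\cup\{\infty\}$. The ring of germs analytic at $t=0$ is $\mathcal O$, and a matrix over $\mathcal O$ is called analytic. The letter $E$ denotes a matrix $[I\ \ 0]^T$ whose size is clear from the context.

\section{Basic results}
We attach an integer $d$, its {\em grade}, to each rational matrix $H$. The {\em local matrices} of $H$ are
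$$H_x(t)=H(x+t)\quad(x\in\C),\qquad H_\infty(t)=t^dH(-1/t).$$
The matrix $G$ always has grade $-m$. The matrix $A$, its blocks and its Schur complements have grade $m$. Thus (\ref{real}) gives $G_x=CA_x^{-1}B$, with $A_x$ analytic, at every $x\in\widehat\C$.

If $H$ has normal rank $\rho$, there are $U,U'$ invertible over $\mathcal O$ with
\begin{equation}\label{local}
U'H_xU=\diag(\sigma_1t^{k_1},\ldots,\sigma_\rho t^{k_\rho})\oplus0,\qquad k_j\in\mathbb Z .
\end{equation}
With all $\sigma_j=1$ this is the local Smith--McMillan form, and for symmetric $H$ we take $U'=U^T$. In a self-adjoint problem and for $x\in\widehat\R$, we take instead $U'=U^*$ and $\sigma_j=\pm1$, with $U$ real if $H$ is real. The congruence forms follow by symmetric elimination with a pivot of least order, followed by scaling with square roots of units. The signs are the sign characteristic \cite{GLR,MNTX}.

The {\em zero part} $H_x^+$ is the diagonal matrix formed by the entries of (\ref{local}) with $k_j>0$. The {\em pole part} $H_x^-$ is formed by those with $k_j<0$. Both include the signs when these are present. We let $g_x(H)$ be the size of $H_x^+$ and put $z_x(H)=\ord\det H_x^+$. We write $\beta\in H_x^+$ for its diagonal entries, counted with repetition.

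We use two properties of minimal bases \cite{For,Kai}. A minimal basis has full rank at every finite point. The ordered degrees of any polynomial basis of the same space dominate the minimal indices term by term. We also need the following result.

\begin{theorem}[Index sum theorem \cite{DDM}]\label{ist}
Let $W$ be a matrix polynomial of grade $d\ge\deg W$ and normal rank $N$. Then $\sum_{x\in\widehat\C}z_x(W)$ plus the sum of all left and right minimal indices of $W$ equals $dN$.
\end{theorem}

\begin{definition}\label{inv}
Let $G$ have normal rank $\rho$, right minimal indices $\epsilon_i$ and left minimal indices $\eta_j$. Define
\begin{align*}
b&=\rho+\#\{i:\epsilon_i>0\}+\#\{j:\eta_j>0\},& g&=\max_{x\in\widehat\C}g_x(G),\\
\mu&=\sum_i(\epsilon_i-m)_++\sum_j(\eta_j-m)_+,&\zeta&=\mu+\sum_{x\in\widehat\C}z_x(G).
\end{align*}
\end{definition}

Two normalizations will be used. First, a constant equivalence, which is a congruence if $G$ is structured, brings $G$ to the form $G_0\oplus0$, where $G_0$ has no constant left or right null vector. The matrices $G$ and $G_0$ have the same $b,g,\mu,\zeta$, the same zero parts, and realizations of the same dimensions. So in proofs we assume that
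\begin{equation}\label{N1}
\mbox{all minimal indices of $G$ are positive, and hence } b=p+r-\rho .
\end{equation}
Second, for $x_0\in\R$ we may replace every matrix $H$ of grade $d$ by $\lam^dH(x_0-1/\lam)$. This is a bijection on polynomials of grade $d$. It preserves realizations, structure and minimal indices, and it moves $x_0$ to $\infty$ and $\infty$ to $0$. Each local matrix changes by a change of parameter and a scalar factor $u(t)^d$, where $u$ is a unit depending only on the point. At points of $\widehat\R$ the change of parameter is increasing and $u$ is real. So we may also assume that
\begin{equation}\label{N2}
z_\infty(G)=0 .
\end{equation}

Several proofs choose a pair of germs $Z^{(x)},Z'^{(x)}$ at each point of a finite set. We call the choice {\em compatible} if the following hold. When $\F=\R$, the germs at $x$ and $\bar x$ have conjugate coefficients. In the symmetric cases $Z'^{(x)}=(Z^{(x)})^T$, and in the Hermitian case $Z'^{(x)}=(Z^{(\bar x)})^*$. For a nonreal pair $x,\bar x$, the conditions that link the two points are met by choosing the germs at one point and using these conditions to define them at the other.

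For a real germ $\beta=\gamma t^k+\cdots$ with $\gamma\ne0$ and $k\ge1$, put
\begin{equation}\label{pi}
\iota(\beta)=\begin{cases}\sgn\gamma,&k\mbox{ odd},\\0,&k\mbox{ even},\end{cases}\qquad
\pi(\beta)=\frac{k+\iota(\beta)}2 .
\end{equation}
Thus $2\iota(\beta)$ is the jump of $\sgn\beta(t)$ at $t=0$.

\begin{lemma}\label{res}
Let $H$ be an analytic $s\times s$ matrix with $\det H\not\equiv0$. The form $\langle y,y'\rangle_H=\mathrm{Res}_{t=0}\,y^*H^{-1}y'$ on $\mathcal O^s$ has rank $\ord\det H$. It is Hermitian if $H^*=H$. If $H=\diag(\beta_1,\ldots,\beta_s)$ with real germs vanishing at $0$, it has $\sum_j\pi(\beta_j)$ positive squares.
\end{lemma}

\begin{proof}
The right kernel of the form is $H\mathcal O^s$, whose codimension is $\ord\det H$. The second assertion is clear. If $\beta=\sigma t^ku$ with $\sigma=\pm1$ and $u(0)>0$, then in the basis $t^j\sqrt u$, $0\le j<k$, the form $\langle\cdot,\cdot\rangle_\beta$ is $\sigma$ times the $k\times k$ anti-identity matrix. This matrix has $\pi(\beta)$ positive eigenvalues.
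\end{proof}

\section{Lower bounds from the system matrix}
Consider a realization (\ref{real}) and assume (\ref{N1}). Then $B$ is injective and $C$ is surjective. After a constant equivalence, which is a congruence in the structured case, we have
\begin{equation}\label{part}
B=\begin{bmatrix}I_r\\0\end{bmatrix},\qquad C=\begin{bmatrix}I_p&0\end{bmatrix},\qquad
A=\left[\begin{array}{c|c}A_{11}&A_{12}\\\hline A_{21}&-W\end{array}\right],
\end{equation}
where $A_{11}$ is $r\times p$. The block $W$ has to accommodate the zeros and the minimal indices of $G$.

\begin{lemma}\label{low}
In (\ref{part}) the following hold.
\begin{itemize}
\item[(a)] $W$ has normal rank $N=n-b$, and the sum of its minimal indices is at least $\mu$.
\item[(b)] $g_x(G)\le g_x(W)$ and $z_x(G)\le z_x(W)$ for all $x\in\widehat\C$.
\item[(c)] If the realization is self-adjoint, $x\in\widehat\R$ and $\phi\in\mathcal O$ is real and nonzero, then $\sum_{\beta\in G_x^+}\pi(\phi\beta)\le\sum_{\beta\in W_x^+}\pi(\phi\beta)$.
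\end{itemize}
\end{lemma}

\begin{proof}
(a) We have $Gu=0$ if and only if $A^{-1}Bu=\left[\begin{smallmatrix}0\\y\end{smallmatrix}\right]$ for some $y$, that is, $u=A_{12}y$ with $Wy=0$. Since $A$ is regular, $y\mapsto A_{12}y$ is an isomorphism from $\ker W$ to $\ker G$. So $W$ has rank $n-p-(r-\rho)=n-b$. A minimal basis of $\ker W$ with ordered degrees $\epsilon_i'$ is mapped to a polynomial basis of $\ker G$ with degrees at most $\epsilon'_i+m$. Hence $\epsilon_i'\ge(\epsilon_i-m)_+$. The left indices are treated in the same way.

(b) We work with local matrices at $x$ and drop the subscript. Take $U,U'$ as in (\ref{local}) for $G$, with $G^+$ as the leading block. We may assume that $G^+$ is not empty. Put
$$X=A^{-1}BUE(G^+)^{-1}=\begin{bmatrix}J\\Y\end{bmatrix},\qquad
X'=(G^+)^{-1}E^TU'CA^{-1}=\begin{bmatrix}J'&Y'\end{bmatrix}.$$
Then $J=CX=U'^{-1}E$ and $J'=X'B=E^TU^{-1}$ are analytic. The lower block of $AX$ and the right block of $X'A$ vanish. So $WY=A_{21}J$ and $Y'W=J'A_{12}$ are analytic, and
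$$(G^+)^{-1}=X'AX=J'A_{11}J+Y'WY .$$
Now bring $W$ to its local form $W^+\oplus\Gamma\oplus0$, where $\Gamma$ is constant and invertible, and transform and partition $Y,Y'$ accordingly. Then $Z=W^+Y_1$, $Z'=Y_1'W^+$, $Y_2$ and $Y_2'$ are analytic. Therefore
\begin{equation}\label{pull}
(G^+)^{-1}-R=Z'(W^+)^{-1}Z
\end{equation}
with $R$ analytic. For $0\le\theta\le1$ put
$$H^{\theta}=\big((G^+)^{-1}-\theta R\big)^{-1}=(I-\theta G^+R)^{-1}G^+ .$$
Since $G^+(0)=0$, this matrix exists, is analytic, and has $\ord\det H^\theta=z_x(G)$. Comparing normal ranks in (\ref{pull}) gives $g_x(G)\le g_x(W)$. Also $\langle y,y'\rangle_{H^1}=\langle Z'^*y,Zy'\rangle_{W^+}$, so Lemma~\ref{res} gives $z_x(G)\le z_x(W)$.

(c) Now $X'=X^*$, $Z'=Z^*$ and $R=R^*$. Hence $\langle y,y'\rangle_{\phi H^1}=\langle Zy,Zy'\rangle_{\phi W^+}$, and the form of $\phi H^1$ has at most as many positive squares as that of $\phi W^+$. The Hermitian forms of $\phi H^\theta$ are defined on one finite dimensional space $(\mathcal O/t^k\mathcal O)^{g_x(G)}$ with $k$ large. They depend continuously on $\theta$ and have constant rank, so they have constant inertia. Since $H^0=G^+$, Lemma~\ref{res} gives the claim.
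\end{proof}

\begin{corollary}\label{low1}
Every realization of order $m$ and dimension $n$ satisfies $n-b\ge g$ and $m(n-b)\ge\zeta$.
\end{corollary}

\begin{proof}
Use $g_x(W)\le N$, and apply Theorem~\ref{ist} to $W$.
\end{proof}

\section{Least dimension realizations for transfer functions}
The construction has three steps. We embed $G$ in the inverse of a $b\times b$ matrix $Q$ with exactly $\zeta$ poles. We show that $Q$ is a Schur complement with respect to any polynomial $W$ whose zeros cover these poles. Then we construct $W$.

Assume (\ref{N1}) and (\ref{N2}). Let the columns $u_i$ and the rows $u_j'$ be right and left minimal bases of $G$ over $\F$. Choose monic polynomials $f_i$ and $f_j'$ of degrees $(\epsilon_i-m)_+$ and $(\eta_j-m)_+$ whose roots are real and are not zeros of $G$. In the unstructured case all these roots are to be distinct. In the structured case the roots of $\prod_if_i$ are to be distinct, and we take $f_i'=f_i$ and $u_i'=u_i^\star$. We call the roots {\em auxiliary points}. The next lemma controls the poles in the classical bordering of a generalized inverse \cite{BG}.

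\begin{lemma}\label{border}
There is a regular $Q\in\F(\lam)^{b\times b}$ of grade $m$, structured in the structured case, such that $G$ is the leading $p\times r$ block of $Q^{-1}$ and:
\begin{itemize}
\item[(a)] $Q_x^-=(G_x^+)^{-1}$ if $x\in\widehat\C$ is not an auxiliary point;
\item[(b)] at an auxiliary point, $Q_x^-=t^{-1}$ in the unstructured case and $Q_x^-=\sigma_xt^{-2}$ in the structured case.
\end{itemize}
In the self-adjoint case the signs $\sigma_x$ can be prescribed. In the complex symmetric case $\sigma_x=1$.
\end{lemma}

\begin{proof}
Let $K$ have columns $u_i/f_i$ and let $K'$ have rows $u_j'/f_j'$. With grade $m$, they have poles only at auxiliary points. For an $r\times p$ matrix $X$ of grade $m$ with $GXG=G$ put
$$Q[X]=\begin{bmatrix}X&K\\K'&0\end{bmatrix}.$$
Suppose $Xy+Ky_2=u$ and $K'y=0$. The second equation puts $y$ in the range of $G$, so multiplying the first by $G$ gives $y=Gu$. For $u=0$ we get $y=0$ and $y_2=0$. So $Q[X]$ is regular, and $G$ is the leading block of its inverse.

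We first choose $X$ locally. Write (\ref{local}) as $U'G_xU=\Lambda\oplus0$ and put $X^{(x)}=U(\Lambda^{-1}\oplus0)U'$. We have $U^{-1}K_x=\left[\begin{smallmatrix}0\\\widehat K\end{smallmatrix}\right]$ and $K'_xU'^{-1}=[0\ \ \widehat K']$ with $\widehat K,\widehat K'$ square. So the local matrix $Q[X^{(x)}]$ is equivalent over $\mathcal O$ to
\begin{equation}\label{locQ}
\Lambda^{-1}\oplus\begin{bmatrix}0&\widehat K\\\widehat K'&0\end{bmatrix},
\end{equation}
by a congruence whenever (\ref{local}) is one. If $x$ is not auxiliary, the second summand is analytic, which gives (a). If $f_i(x)=0$, then $\widehat K$ is an invertible analytic matrix times $\diag(1,\ldots,t^{-1},\ldots,1)$, because a minimal basis has full rank at $x$. The same applies to $\widehat K'$ at a root of $f_j'$. This gives (b) in the unstructured case. In the structured case add $\sigma_xu_iu_i^\star/f_i^2$ to $X^{(x)}$. The second summand of (\ref{locQ}) then becomes congruent to the direct sum of an invertible analytic matrix and
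$$\begin{bmatrix}\sigma_xt^{-2}&t^{-1}\\t^{-1}&0\end{bmatrix},$$
and the latter is congruent over $\mathcal O$ to $\diag(\sigma_xt^{-2},-\sigma_x)$.

We now patch these choices together. Fix a rational $X_0$ over $\F$ with $GX_0G=G$. In the structured case replace it by $(X_0+X_0^\star)/2$. If $G\Delta G=0$, then the decomposition $\Delta=(I-X_0G)\Delta+X_0G\Delta$ shows that $\Delta=KS+S'K'$ for some $S,S'$. Let $\Omega$ consist of $\infty$, the auxiliary points, the zeros of $G$ and the poles of $X_0$. For $x\in\Omega$ write
$$X^{(x)}-(X_0)_x=K_xS^{(x)}+S'^{(x)}K'_x$$
with meromorphic germs. The choice can be made compatible: at a point where the left side is structured, replace $S^{(x)}$ by $(S^{(x)}+(S'^{(x)})^\star)/2$ and $S'^{(x)}$ by the $\star$ of this matrix.

Let $S$ and $S'$ be the sums of the principal parts of these germs, regarded as rational matrices of grade $0$. Put $X=X_0+KS+S'K'$ and $Q=Q[X]$. Then $Q$ is defined over $\F$, is structured if required, and has no pole outside $\Omega$. For $x\in\Omega$ the germs $V=S_x-S^{(x)}$ and $V'=S'_x-S'^{(x)}$ are analytic, and
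$$Q_x=\begin{bmatrix}I&V'\\0&I\end{bmatrix}Q[X^{(x)}]\begin{bmatrix}I&0\\V&I\end{bmatrix}.$$
This is a congruence whenever (\ref{local}) is one. So $Q$ has the stated pole parts.
\end{proof}

We say that $W$ {\em covers} $Q$ if, at every $x\in\C$, the entries of $(Q_x^-)^{-1}$ occur among the entries of $W_x^+$, with repetitions and with signs where these are present.

\begin{lemma}\label{lift}
Let $Q$ be a square rational matrix over $\F$ with $Q(\lam)=O(\lam^m)$ at infinity. Let $W\in\F[\lam]^{N\times N}$ have degree $m$ and nonsingular leading coefficient, and suppose that $W$ covers $Q$. Then
$$Q=P+Z'W^{-1}Z$$
with polynomials $P,Z,Z'$ over $\F$ of degree at most $m$, and every finite pole of $W^{-1}Z$ is a pole of $Q$. In the structured case, where $Q$ and $W$ have the same structure, we can take $Z'=Z^\star$ and $P=P^\star$.
\end{lemma}

\begin{proof}
Let $x$ be a finite pole of $Q$. By hypothesis,
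$$Q_x=U'(Q_x^-\oplus\Gamma_1)U,\qquad W_x^{-1}=V'(Q_x^-\oplus\Gamma_2)V,$$
where $\Gamma_1$ is analytic and $U,U',V,V'$ are invertible over $\mathcal O$. Put $Z^{(x)}=V^{-1}EE^TU$ and $Z'^{(x)}=U'EE^TV'^{-1}$, where each $E$ has as many columns as $Q_x^-$. Then $Q_x-Z'^{(x)}W_x^{-1}Z^{(x)}$ is analytic. At the other roots of $\det W$ put $Z^{(x)}=0$ and $Z'^{(x)}=0$. The forms (\ref{local}) allow a compatible choice.

Let $Z,Z'$ be the Hermite interpolants that agree with these germs modulo $t^{mN}$. They are defined over $\F$, and $Z'=Z^\star$ in the structured case. Since $t^{mN}W_x^{-1}$ is analytic, $Q-Z'W^{-1}Z$ is a polynomial, and $W^{-1}Z$ has poles only where stated. Write $Z=WZ_1+Z_0$ and $Z'=Z_1'W+Z_0'$ with $Z_0,Z_0'$ of degree less than $m$, and replace $Z,Z'$ by $Z_0,Z_0'$. This changes $Z'W^{-1}Z$ and $W^{-1}Z$ only by polynomials and preserves the structure. Now the polynomial $P=Q-Z'W^{-1}Z$ is $O(\lam^m)$.
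\end{proof}

The last tool is an inverse eigenvalue statement of the kind studied in \cite{GLR,DDV,LZ}. We prove the version we need by adding one row and column at a time, as Fan and Pall \cite{FP} did for constant matrices.

\begin{lemma}\label{diag}
Let $w_1,\ldots,w_N\in\F[\lam]$ be nonzero, with $\sum_i\deg w_i=mN$. If $\F=\R$, assume also that
\begin{equation}\label{close}
\sum_i\sgn w_i(+\infty)=(-1)^m\sum_i\sgn w_i(-\infty).
\end{equation}
Then there is a symmetric $W\in\F[\lam]^{N\times N}$ of degree $m$, with nonsingular leading coefficient, that has the same zero part as $\diag(w_1,\ldots,w_N)$ at every $x\in\C$. For $\F=\R$ this includes the signs.
\end{lemma}

\begin{proof}
Condition (\ref{close}) says that, among the $w_i$ with $\deg w_i-m$ odd, half have a positive leading coefficient. We use induction on $N$, the case $N=1$ being trivial. Number the polynomials so that $\deg w_1\ge m$. Choose $f\in\F[\lam]$ of degree $\deg w_1-m$ with simple roots, none of them a root of $\prod_iw_i$. For $\F=\R$ we choose more carefully. If $\deg f$ is even, take $f>0$ on $\R$. If it is odd, take $f=(x_0-\lam)f_0$ with $f_0>0$ on $\R$ and $x_0$ larger than all real roots of $\prod_iw_i$. In that case renumber so that $\deg w_2-m$ is odd and $w_1(x_0)w_2(x_0)<0$, which (\ref{close}) allows.

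The list $fw_2,w_3,\ldots,w_N$ satisfies the hypotheses. Let $W_1$ be the matrix obtained from it by induction. Then $W_1$ covers the scalar $-w_1/f$. The only sign to check is at $x_0$, where the quotient of $fw_2$ by $-f/w_1$ is $-w_1w_2>0$. Lemma~\ref{lift} gives $-w_1/f=P+Z^TW_1^{-1}Z$. Put
$$W=\begin{bmatrix}-P&Z^T\\Z&W_1\end{bmatrix}=V^T\begin{bmatrix}w_1/f&0\\0&W_1\end{bmatrix}V,\qquad V=\begin{bmatrix}1&0\\W_1^{-1}Z&I\end{bmatrix}.$$
Then $\deg W\le m$, and $\det W$ is a nonzero constant multiple of $\prod_iw_i$. So the coefficient of $\lam^m$ in $W$ is nonsingular, and $W$ has no zero at a root of $f$. At every other finite point $V$ is invertible over $\mathcal O$. For $\F=\R$, the polynomial $f$ is positive at each real root of $\prod_iw_i$. Hence $W$ has the required zero parts.
\end{proof}

\begin{theorem}[Least dimension]\label{main1}
For every nonzero $G\in\F(\lam)^{p\times r}$ and every $m\ge1$,
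$$n_m(G)=b+\max\Big\{g,\Big\lceil\frac\zeta m\Big\rceil\Big\}.$$
If $\F=\C$ and $G^T=G$, then this dimension is attained by a symmetric realization.
\end{theorem}

\begin{proof}
Corollary~\ref{low1} gives the lower bound. Put $N=\max\{g,\lceil\zeta/m\rceil\}$, assume (\ref{N1}) and (\ref{N2}), and take $Q$ from Lemma~\ref{border}. It has no pole at $\infty$, and its poles have total multiplicity $\zeta$. If $N=0$, then $Q$ is a polynomial of degree at most $m$, and we take $A=Q$.

Let $N\ge1$. Each pole part of $Q$ has at most $N$ entries. Start with $w_1=\cdots=w_N=1$. For each entry $t^{-k}$ of $Q_x^-$ multiply one of the $w_i$ by $(\lam-x)^k$, using different indices for different entries at the same $x$. If $\F=\R$, treat conjugate points alike. Multiply $w_1$ by $mN-\zeta$ real linear factors with new roots. The number of $w_i$ with $\deg w_i-m$ odd is even, so for $\F=\R$ we can obtain (\ref{close}) by replacing some $w_i$ by $-w_i$.

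No signs have to be matched in the present cases, so the matrix $W$ of Lemma~\ref{diag} covers $Q$. With $P,Z,Z'$ from Lemma~\ref{lift}, put
\begin{equation}\label{final}
A=\begin{bmatrix}P&Z'\\Z&-W\end{bmatrix}.
\end{equation}
The Schur complement of $-W$ is $Q$. So $A$ is regular of size $b+N$, and $G$ is the leading $p\times r$ block of $A^{-1}$. In the symmetric case $A^T=A$.
\end{proof}

\section{Hermitian and real symmetric realizations}
Let $G$ be self-adjoint. For $d\ge0$, let $\mathcal V_d$ be the set of nonzero real polynomials of degree $d$ or $d-1$ whose roots are real and simple. We give them grade $d$. Multiplication by such a polynomial changes the signs of the real zeros, much as the ansatz polynomial of a double ansatz pencil does \cite{AT}.

\begin{definition}
For $d\equiv m\pmod2$ and $v\in\mathcal V_d$, define, with $\pi$ as in (\ref{pi}),
$$\pi_v(G)=\frac\mu2+\sum_{\mathrm{Im}\,x>0}z_x(G)+\sum_{x\in\widehat\R}\ \sum_{\beta\in G_x^+}\pi(v_x\beta).$$
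\end{definition}

This number depends on $v$ only through its signs on the two sides of each real zero of $G$. Since $d-m$ is even, it is unchanged when the substitution leading to (\ref{N2}) is applied to both $v$ and $G$. If $\beta$ has order $k\ge1$, then $\pi(v_x\beta)\le\lceil(k+1)/2\rceil\le k$. Hence
\begin{equation}\label{triv}
\pi_v(G)\le\zeta .
\end{equation}

\begin{theorem}[Least self-adjoint dimension]\label{main2}
Let $G$ be a nonzero Hermitian or real symmetric rational matrix, regular or singular, and let $m\ge1$. The least dimension of a Hermitian, respectively real symmetric, realization of order $m$ is
$$n_m^\star(G)=b+\max\Big\{g,\ \Big\lceil\frac\zeta m\Big\rceil,\ \max_{d,v}\Big\lceil\frac{2\pi_v(G)}{m+d}\Big\rceil\Big\}.$$
Here $0\le d\le m-2$, $d\equiv m\pmod 2$ and $v\in\mathcal V_d$. The last term is absent for $m=1$.
\end{theorem}

The difficulty in attaining this bound is that the signature of the $N\times N$ matrix $W(\lam)$ must stay between $-N$ and $N$ along the real axis, while the zeros of $G$ force some of its jumps. We have to give $W$ additional real zeros to keep it in this range, and each of them uses up part of the degree $mN$. The next lemma shows that there is enough degree to spare.

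Assume (\ref{N2}). Let $x_1<\cdots<x_q$ be the real zeros of $G$. If there are none, let $q=1$ and let $x_1$ be any real point. Put $g_i=g_{x_i}(G)$. Let $s_i^-$ and $s_i^+$ be the sums of the signs of the entries of $G_{x_i}^+(t)$ for $t<0$ and $t>0$. For $c\in\R^q$ define
\begin{equation}\label{tau}
\tau(c)=\frac12\sum_{i=1}^q\big|c_{i+1}+s_{i+1}^--c_i-s_i^+\big|,\qquad c_{q+1}+s_{q+1}^-:=(-1)^m(c_1+s_1^-).
\end{equation}
In the construction, $c_i$ will be the signature of $W(x_i)$, and $\tau(c)$ will be the number of additional simple real zeros.

\begin{lemma}\label{path}
Let $N\ge g$ be an integer with $mN\ge\zeta$ and $(m+d)N\ge2\pi_v(G)$ for all $d\equiv m\pmod 2$ and $v\in\mathcal V_d$. Put $h_i=N-g_i$. Then there are integers $c_i\equiv h_i\pmod2$ with $|c_i|\le h_i$ such that $mN-\zeta-\tau(c)$ is even and nonnegative.
\end{lemma}

\begin{proof}
We first allow real $c_i\in[-h_i,h_i]$. Write $|a|=\max_{|y|\le1}(-ya)$ in each term of (\ref{tau}). The minimax theorem gives $\min\tau=\max_{y\in[-1,1]^q}\psi(y)$, where
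$$\psi(y)=\frac12\sum_{i=1}^q\big(y_is_i^+-y_{i-1}s_i^--|y_i-y_{i-1}|\,h_i\big)$$
and $y$ is extended to all integer indices by $y_{i+q}=(-1)^my_i$.

The maximum is attained at $y=0$ or at a vector with entries $\pm1$. To see this, let $a^\theta=\sgn a$ if $|a|>\theta$ and $a^\theta=0$ otherwise. The map $a\mapsto a^\theta$ is odd and nondecreasing, and $\int_0^1a^\theta d\theta=a$. So $\psi(y)=\int_0^1\psi(y^\theta)\,d\theta$, and we may assume $y_i\in\{0,\pm1\}$. If $y\ne0$, form $y'$ by replacing each zero entry by the nearest nonzero entry on its left, and form $y''$ by using the negative of that entry. Then $\psi(y)=(\psi(y')+\psi(y''))/2$, term by term.

Clearly $\psi(0)=0\le mN-\zeta$. Let $y\in\{\pm1\}^q$. Take $v=\pm\prod(\lam-x_i)$, the product being over those $i\in\{1,\ldots,q\}$ with $y_i\ne y_{i-1}$, with sign $y_0$ to the left of $x_1$. Its degree $d$ has the parity of $m$, and its signs on the two sides of $x_i$ are $y_{i-1}$ and $y_i$. By (\ref{pi}),
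$$\frac{y_is_i^+-y_{i-1}s_i^-}2=\sum_{\beta\in G^+_{x_i}}\iota(v_{x_i}\beta)=2\sum_{\beta\in G^+_{x_i}}\pi(v_{x_i}\beta)-z_{x_i}(G)-\frac{|y_i-y_{i-1}|}2\,g_i .$$
Summing over $i$ gives $\psi(y)=2\pi_v(G)-\zeta-dN\le mN-\zeta$. So some real $c$ has $\tau(c)\le mN-\zeta$.

We now round it. Write $c_i=2a_i-h_i$ with $0\le a_i\le h_i$, and replace $a_i$ by $\lfloor a_i+\theta\rfloor$, where $0\le\theta<1$. Since $h_i+s_i^\pm\equiv N\pmod2$, each of the first $q-1$ terms of $\tau$ has the form $|a_{i+1}-a_i+k|$ with $k\in\mathbb Z$. After rounding, the quantity inside the modulus has mean $a_{i+1}-a_i+k$ over $\theta$, and it does not take both signs. So the mean of each of these terms is its old value. The last term changes by less than $2$. Hence, for some $\theta$, the rounded vector satisfies $\tau(c)<mN-\zeta+2$.

For this vector all terms of $\tau$ are integers. Dropping the moduli gives
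$$\tau(c)\equiv\frac{(-1)^m-1}2\,(c_1+s_1^-)-\sum_i\frac{s_i^+-s_i^-}2\equiv mN-\sum_iz_{x_i}(G)\equiv mN-\zeta\pmod2 .$$
The last step holds because $\mu$ is even and the nonreal zeros come in pairs. The lemma follows.
\end{proof}

{\em Proof of Theorem~\ref{main2}.}
Consider a self-adjoint realization in the form (\ref{part}), and let $v\in\mathcal V_d$ with $d\equiv m\pmod 2$. The polynomial $vW$ has even grade $m+d$. So the signatures of its local matrices fit together to a function on the circle $\widehat\R$, and the jumps of this function add up to zero. That is, the sum of $\iota(\beta)$ over all $x\in\widehat\R$ and $\beta\in(vW)_x^+$ vanishes; compare \cite{MNTX}. Up to positive units, $(vW)_x^+$ contains the entries $v_x\beta$ with $\beta\in W_x^+$. By Lemma~\ref{low}(c) and (\ref{pi}),
$$2\sum_{x\in\widehat\R}\sum_{\beta\in G_x^+}\pi(v_x\beta)\le2\sum_{x\in\widehat\R}\sum_{\beta\in(vW)_x^+}\pi(\beta)=\sum_{x\in\widehat\R}z_x(vW).$$
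The matrices $vW$ and $W$ have the same minimal indices and the same nonreal zeros. Lemma~\ref{low}(a),(b) and Theorem~\ref{ist} now give $2\pi_v(G)\le(m+d)(n-b)$. Together with Corollary~\ref{low1}, this is the lower bound.

Conversely, let $b+N$ be the stated number, and assume (\ref{N1}) and (\ref{N2}). If $N=0$, take $A=Q$ from Lemma~\ref{border}. Let $N\ge1$. For $d\ge m$, (\ref{triv}) gives $(m+d)N\ge2\zeta\ge2\pi_v(G)$. So Lemma~\ref{path} applies and yields a vector $c$.

We define real polynomials $w_1,\ldots,w_N$ by prescribing their signs at $-\infty$ and then their roots, from left to right. Start with signs whose sum is $c_1+s_1^-$. Suppose that we arrive at $x_i$ with sum $c_i+s_i^-$. Since $|c_i|\le N-g_i$, at least $(g_i+s_i^-)/2$ of the signs are positive and at least $(g_i-s_i^-)/2$ are negative. So the entries $\beta=\sigma t^k$ of $G_{x_i}^+$ can be assigned to distinct indices $j$ for which the current sign of $w_j$ is the sign of $\beta$ for $t<0$. Give each such $w_j$ a root of multiplicity $k$ at $x_i$. Its germ there is then $\beta$ times a positive unit, and the sum of the signs becomes $c_i+s_i^+$.

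Next, in the interval $(x_i,x_{i+1})$, with $x_{q+1}=+\infty$, change one sign at a time by inserting simple roots at distinct points, until the sum is $c_{i+1}+s^-_{i+1}$. This is possible because that number is congruent to $N$ modulo $2$ and has modulus at most $N$. Altogether we insert $\tau(c)$ roots, and (\ref{close}) holds by the convention in (\ref{tau}).

Finally we multiply by factors that are nonnegative on $\R$:
\begin{itemize}
\item for $\mathrm{Im}\,x>0$, the entries $t^k$ of $G_x^+$ give factors $(\lam-x)^k(\lam-\bar x)^k$ of distinct $w_j$;
\item $w_1$ receives the factor $\prod_if_i^2$, with the auxiliary points chosen different from all roots used so far;
\item $w_1$ receives a positive polynomial of degree $mN-\zeta-\tau(c)$ with new nonreal roots.
\end{itemize}
The total degree is now $mN$. Let $W$ be the real symmetric matrix given by Lemma~\ref{diag}. Take $Q$ from Lemma~\ref{border}, with $\sigma_x$ equal to the sign of $w_1$ near each auxiliary point $x$. Then $W$ covers $Q$, signs included. By Lemma~\ref{lift}, the matrix (\ref{final}) gives a realization of dimension $b+N$ with the structure of $G$.
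\endproof

\begin{corollary}\label{price}
Let $G$ be nonzero and self-adjoint. Then
$$n_m(G)\le n_m^\star(G)\le b+\max\Big\{g,\Big\lceil\frac{\zeta}{\lceil m/2\rceil}\Big\rceil\Big\}<2n_m(G).$$
For $m=2$ we have $n_2^\star(G)=b+\max\{g,(\zeta+|\iota(G)|)/2\}$, where $\iota(G)$ is the sum of $\iota(\beta)$ over all $x\in\widehat\R$ and $\beta\in G_x^+$.
\end{corollary}

\begin{proof}
Use (\ref{triv}), $(m+d)/2\ge\lceil m/2\rceil$ and $b\ge1$. For $m=2$ only constant $v$ occur, and $2\pi_{\pm1}(G)=\zeta\pm\iota(G)$.
\end{proof}

\begin{exam}\rm
Let $G(\lam)=\sum_{j=1}^\delta(\lam-j)^{-1}$ with $\delta\ge2$, and let $m\ge2$. The zeros are $\delta-1$ simple real points, all with negative slope. The polynomial $v=-1$, of grade $0$ or $1$ according to the parity of $m$, has $\pi_v(G)=\zeta=\delta-1$. Hence
$$n_m(G)=1+\Big\lceil\frac{\delta-1}m\Big\rceil,\qquad n_m^\star(G)=1+\Big\lceil\frac{\delta-1}{\lceil m/2\rceil}\Big\rceil .$$
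So the upper bound in Corollary~\ref{price} is attained, and for even $m$ the ratio tends to $2$.
\end{exam}

\begin{exam}\rm
Let $m=4$, $a\ge4$ and $1/G(\lam)=\sum_{j=1}^{2a}\sigma_j(\lam-j)^{-1}$, where $a$ of the signs $\sigma_j$ are positive and $a$ are negative. Then $n_4(G)=1+\lceil a/2\rceil$ and $\pi_{\pm1}(G)=a$. If the signs alternate, then $\pi_v(G)\le a+2$ for $v\in\mathcal V_2$, so $n_4^\star(G)=n_4(G)$. If the positive signs come first, then $v=a+\frac12-\lam\in\mathcal V_2$ has $\pi_v(G)=2a$, so $n_4^\star(G)=1+\lceil2a/3\rceil$. Thus the order of the signs matters, and not only their numbers.
\end{exam}

The two theorems also settle two neighbouring problems.

\begin{corollary}
The following statements hold, and they hold for structured realizations with $n_m^\star$ in place of $n_m$.
\begin{itemize}
\item[(a)] If $G\neq 0$ and $\lam^mG(\lam)$ is proper, then the dimension $n_m(G)$ is attained with $A_m$ nonsingular.
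\item[(b)] Let $H$ be a regular $r\times r$ rational matrix. The least size of $A$ in a representation $H=D+CA^{-1}B$, where all four matrices are polynomials of degree at most $m$, is $n_m(H^{-1})-r$.
\end{itemize}
\end{corollary}

\begin{proof}
(a) After the substitution leading to (\ref{N2}), $G$ has no pole at $0$, and we need $\det A(0)\ne0$. Choose all auxiliary points and all additional roots of the $w_i$ different from $0$. At $x=0$ the matrices $\widehat K,\widehat K'$ in (\ref{locQ}) are then invertible over $\mathcal O$. So $\det Q$ has order $-z_0(G)$ there, while $\det W$ has order $z_0(G)$. Finally, $\det A=\pm\det Q\det W$.

(b) Such a representation makes $H^{-1}$ the leading block of $\left[\begin{smallmatrix}D&C\\B&-A\end{smallmatrix}\right]^{-1}$. Conversely, in a realization (\ref{part}) of $H^{-1}$ the block $W$ is regular by Lemma~\ref{low}(a), and $H=A_{11}+A_{12}W^{-1}A_{21}$.
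\end{proof}

\section{Realizations with a free polynomial term}
We return to (\ref{sys}), with $B,C$ constant and no structure imposed, and now let $D(\lam)$ be free. Define $\widehat n_m(G)=\min_Dn_m(G-D)$, where $D$ ranges over the matrix polynomials over $\F$ of any degree. It suffices to consider a nonzero strictly proper $G$, say of McMillan degree $\delta$. Then
$$\lceil\delta/m\rceil\le\widehat n_m(G)\le n_m(G)\le\lceil\delta/m\rceil+p+r .$$
The first inequality holds because $\delta\le\deg\det A\le mn$. For the last, note that $b+g\le p+r$ and that $\zeta$ does not increase with $m$, so that $\zeta\le n_1(G)=\delta$. Thus Theorem~\ref{main1} determines $\widehat n_m(G)$ to within $p+r$. The exact value is harder to find.

\begin{theorem}\label{hard}
Let $\F$ be $\R$ or $\C$. Given a square strictly proper $G$ with coefficients in $\mathbb Q$ and an integer $n$, it is NP-hard to decide whether $\widehat n_4(G)\le n$.
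\end{theorem}

The proof passes through static output feedback. Pole placement by such feedback is NP-hard \cite{Fu}, but we need all poles at the origin, so we give a direct reduction.

\begin{proof}
Let positive integers $c_1,\ldots,c_J,c$ be given. The subset sum problem, which is NP-complete \cite{GJ}, asks whether $\sum_i c_i\xi_i=c$ for some $\xi\in\{0,1\}^J$.

{\em Step 1: nilpotent output feedback.} Put
$$T(t)=\begin{bmatrix}t&t^2\\t^3&t+t^2+t^4\end{bmatrix},\qquad K_1=\begin{bmatrix}0&-1\\-1&0\end{bmatrix}.$$
For a constant $2\times2$ matrix $K$ we have $\det(I-KT)=1-\mathrm{tr}(KT)+(t^2+t^3)\det K$. This equals $1$ if and only if $k_{11}=k_{22}=0$ and $k_{12}=k_{21}=\det K$, that is, if and only if $K\in\{0,K_1\}$. Let $\Theta_1=\mathrm{adj}(I-K_1T)K_1$.

Let $T_0=I_J\otimes T$ and $s=t^{8J+1}$. For $K\in\F^{2J\times2J}$ put $\chi_K=\det(I-KT_0)$ and $\Theta_K=\mathrm{adj}(I-KT_0)K$. Both have degree at most $8J$, and $\Theta_K(0)=K$. Put $\gamma_i=2Ji^2+i$ for $1\le i\le J$. The differences $\gamma_i-\gamma_j$ with $i\ne j$ are nonzero and distinct, since each determines $i-j$ and $i^2-j^2$. Define a row $u'$ and a column $u$ by their blocks, and a scalar $\omega$, by
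$$u_i'=c_is^{4\gamma_i}\begin{bmatrix}1&s^2\end{bmatrix},\qquad u_j=s^{4(\gamma_J-\gamma_j)}\begin{bmatrix}1\\s\end{bmatrix},\qquad
\omega=cs^{4\gamma_J}\begin{bmatrix}1&s^2\end{bmatrix}\Theta_1\begin{bmatrix}1\\s\end{bmatrix}.$$
Consider the polynomial $\Psi_K=(1+\omega)\chi_K-u'\Theta_Ku$.

Suppose that $\Psi_K=1$. Reducing modulo $s$ gives $\chi_K=1$, and then $u'\Theta_Ku=\omega$. Expand this identity in powers of $s$, with coefficients of degree at most $8J$ in $t$. It follows that the off-diagonal blocks of $\Theta_K$ vanish and that $\sum_ic_i(\Theta_K)_{ii}=c\Theta_1$. At $t=0$ we find that $K$ is block diagonal and $\sum_i c_iK_{ii}=cK_1$. Since $\chi_K=1$, each $\det(I-K_{ii}T)$ equals $1$. So $K_{ii}=\xi_iK_1$, where $\xi$ solves the instance. Conversely, a solution $\xi$ gives $\Psi_K=1$ for $K=\diag(\xi_iK_1)$.

Now put $\widehat T=T_0+uu'/(1+\omega)$, so that $\widehat T(0)=0$ and $\Psi_K=(1+\omega)\det(I-K\widehat T)$. Realize $T_0,u,u'$ by nilpotent shift matrices and $1/(1+\omega)$ by a companion matrix. Series and parallel connection gives
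$$\widehat T=tC_0(I-tF)^{-1}B_0,\qquad\det(I-tF)=1+\omega .$$
Append a shift register of length two that is driven by the input and not observed, and also its transpose. This preserves both identities, and ensures that $[B_0\ \ FB_0]$ has full column rank and $\left[\begin{smallmatrix}C_0\\C_0F\end{smallmatrix}\right]$ has full row rank. We have $\det(I-t(F+B_0KC_0))=\Psi_K$. So the instance is solvable if and only if some $F+B_0KC_0$ is nilpotent.

{\em Step 2: nilpotent partial realization.} Let $F$ have size $\ell$, and put $r=\ell-2J$. Let the $r$ columns of $B_1$ be a basis of $\ker C_0$, and the $r$ rows of $C_1$ a basis of the left kernel of $B_0$. If $yB_1=0$ and $yFB_1=0$, then $y=aC_0$ and $aC_0F=a'C_0$ for some $a,a'$, so $y=0$. Thus $[B_1\ \ FB_1]$ has rank $\ell$, and similarly so does $\left[\begin{smallmatrix}C_1\\C_1F\end{smallmatrix}\right]$. Put $M_j=C_1F^jB_1$ for $j=0,1,2$.

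We claim that the instance is solvable if and only if $M_j=\widetilde C\widetilde F^j\widetilde B$, $j=0,1,2$, for some $\widetilde B,\widetilde C$ and some nilpotent $\widetilde F$ of size at most $\ell$. If $\widetilde F=F+B_0KC_0$ is nilpotent, then $\widetilde FB_1=FB_1$ and $C_1\widetilde F=C_1F$, so $(C_1,\widetilde F,B_1)$ is such a triple. Conversely, such a triple gives a second factorization of the matrix
$$\begin{bmatrix}M_0&M_1\\M_1&M_2\end{bmatrix}=\begin{bmatrix}C_1\\C_1F\end{bmatrix}\begin{bmatrix}B_1&FB_1\end{bmatrix},$$
which has rank $\ell$. So $\widetilde F$ has size $\ell$, and after a similarity the two factorizations coincide. Then $C_1(\widetilde F-F)=0$ and $(\widetilde F-F)B_1=0$, that is, $\widetilde F=F+B_0KC_0$ for some $K$.

{\em Step 3: the transfer function.} Let $e_1$ be the first column of $I_r$ and put
$$G(\lam)=\frac{M_2}\lam+\frac{M_1}{\lam^2}+\frac{M_0}{\lam^3}+\frac{I_r}{(\lam-1)^8}+\frac{e_1e_1^T}{(\lam-2)^k}.$$
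Choose $k\in\{4,5,6,7\}$ so that the McMillan degree $\delta$ of $G$ satisfies $\delta+\ell=4n$ for an integer $n$. All these data are computed in polynomial time.

For every polynomial $D$, the matrix $G-D$ is regular because of its pole at $1$. Let $\delta_D$ be the total multiplicity of the pole of $\lam^4(G-D)$ at infinity. Counting the zeros and poles of $\det(G-D)$ shows that $G-D$ has $\zeta=\delta+\delta_D-4r\ge4r\ge4g$. By Theorem~\ref{main1},
$$n_4(G-D)=\lceil(\delta+\delta_D)/4\rceil ,$$
which is at most $n$ if and only if $\delta_D\le\ell$.

The principal part of $\lam^4(G-D)$ at infinity is $\sum_{j\ge0}M_j\lam^{j+1}$, where $M_3,M_4,\ldots$ are the coefficients of $-D$. The number $\delta_D$ is the rank of the Hankel matrix $[M_{i+j}]$. This rank is the least size of a triple with $\widetilde F$ nilpotent and $M_j=\widetilde C\widetilde F^j\widetilde B$ for all $j$ \cite{Kai}. Since $M_3,M_4,\ldots$ are free, Step~2 shows that $\widehat n_4(G)\le n$ if and only if the instance is solvable.
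\end{proof}

\end{document}
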